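\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\title{Two-Moment Bounds on the Mean Cycle Time\\ of Fork-Join Queueing Networks with Large Buffers\\ and Dependent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}

\begin{document}
\maketitle

\begin{abstract}
We bound the mean cycle time of deadlock-free fork-join networks that may have
circuits and finite buffers. The vectors of service times are i.i.d.\ over the
cycles and have finite variances, while their entries may be arbitrarily
dependent. The bounds apply when the buffers are large, as measured by a
parameter $\theta$ that is obtained from a Perron root and is inversely
proportional to the buffer sizes. If the service times are bounded by a fixed
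multiple of the largest mean, their means and covariances determine the mean
cycle time with relative error $O(\theta^{2}\log^{2}(1/\theta))$ as
$\theta\to0$, uniformly in the size and topology of the network. The exponent
$2$ is best possible. We also give explicit bounds on the first-order term.
\\

\textit{Key-Words:} (max,+)-algebra, fork-join queueing networks, finite
buffers, dependent service times, Gaussian approximation, mean cycle time.
\end{abstract}

\section{Introduction}

Fork-join networks describe production lines, communication systems and
parallel computations in which jobs are divided and reassembled \cite{BMT}.
Their departure epochs obey equations that are linear in the
$(\max,+)$-algebra \cite{BCOQ}. The growth rate $\gamma$ of these epochs is the
mean cycle time, and $1/\gamma$ is the throughput.

Let ${\cal T}_{k}$ be the diagonal matrix of the $k$th service times, and let
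$\|\cdot\|$ denote the largest entry. Suppose that the matrices ${\cal T}_{k}$
are i.i.d., with possibly dependent entries of finite variance. For acyclic
networks with infinite buffers, Krivulin \cite{K00} proved that
\begin{equation}\label{e-K}
\|\E[{\cal T}_{1}]\|\leq\gamma\leq\E\|{\cal T}_{1}\|.
\end{equation}
In that setting the lower bound $\mu=\|\E[{\cal T}_{1}]\|$ is known to be the
exact value (see \cite{KN,K02,K09}). What remains is to evaluate the excess
$\gamma-\mu$ that appears when buffers are finite or the network has circuits.

For such networks, known also as stochastic event graphs, there are bounds
based on linear programming \cite{CCCS}, on large deviations and
Perron--Frobenius theory \cite{BK}, and on node degrees \cite{R94}. Conditions
for $\gamma$ to stay bounded in growing networks are given in \cite{M02,ZTX}.
These results do not evaluate the excess to first order. Closer to our subject
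are the Brownian approximations, established in heavy traffic for fixed
networks \cite{N93,DD} and for long tandems with infinite buffers and
independent service times \cite{GW,M04}. They suggest that, with large buffers,
the excess depends mainly on the first two moments.

We prove this with explicit orders of error, keeping the stochastic assumptions
of (\ref{e-K}) and allowing any deadlock-free topology. Let $r_{ij}$ be the
initial number of customers, or of free buffer places, on arc $(i,j)$. Choose
$\theta$ so that the matrix $(e^{-\theta r_{ij}})$ has spectral radius $1/3$.
Our main result, Theorem~\ref{T-MAIN}, bounds $\gamma$ from both sides when
$\theta$ and a Lindeberg-type quantity are small. It has the following
consequences.
\begin{itemize}
\item If all $r_{ij}$ in a fixed network are multiplied by $b\to\infty$, then
$\gamma=\mu+\kappa/(\mu b)+o(1/b)$. The constant $\kappa$ depends only on the
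network and the covariances at the bottleneck nodes.
\item If the service times do not exceed $K\mu$ and $\theta\leq c_{K}$, then
$\gamma$ is within $C_{K}\mu\theta^{2}\log^{2}(1/\theta)$ of a number
determined by the network, the means and the covariances. The constants
$c_{K},C_{K}>0$ depend on $K$ alone. No approximation based on these data can
have error $o(\theta^{2})$.
\item The constant $\kappa$ lies between explicit expressions in Perron roots.
They differ by a factor of at most $8$ when all means, all variances and all
correlations are equal.
\end{itemize}

The proof treats the cycle completion time as a maximum over paths and compares
it with a Gaussian maximum. Interpolation with a smoothed maximum is a standard
tool for this \cite{T02,C05,CCK13}, but its usual error bound gives only
$\theta^{4/3}$, up to logarithms. The nearly optimal rates of \cite{FK,CCK23}
rest on nondegenerate covariances, which overlapping paths do not have. The main
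new step is Lemma~\ref{L-CMP}, which avoids this condition by means of
log-concavity.

Section~\ref{S-PRE} collects known results, and Section~\ref{S-FUR} proves two
inequalities. The network model is introduced in Section~\ref{S-MOD}, and its
stochastic, Gaussian and Brownian versions in Section~\ref{S-STO}.
Section~\ref{S-CYC} bounds the cycle completion time, which leads to the main
result in Section~\ref{S-MAIN}. Examples and limitations are discussed in
Section~\ref{S-DIS}.

\section{Preliminary Definitions and Results}\label{S-PRE}

We write $x\oplus y=\max(x,y)$, $x\otimes y=x+y$ and $x_{+}=x\oplus0$. For a
vector $y$, put $\|y\|=\max_{i}y_{i}$ and $|y|_{\infty}=\max_{i}|y_{i}|$.
Powers and matrix products are the ordinary ones, and $\D$ denotes variance.
The letter $C$ stands for absolute constants that may change from line to line.

\begin{proposition}[Pr\'ekopa \cite{P73}]\label{P-PRE}
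If $f(y,z)$ is log-concave in $(y,z)$, then $\int f(y,z)\,dz$ is log-concave
in $y$.
\end{proposition}

\begin{proposition}[Sudakov--Fernique, see \cite{AT}]\label{P-SF}
Let $(U_{\alpha})$ and $(V_{\alpha})$ be separable Gaussian families with
$\E U_{\alpha}=\E V_{\alpha}$ and
$\D[U_{\alpha}-U_{\alpha'}]\leq\D[V_{\alpha}-V_{\alpha'}]$ for all
$\alpha,\alpha'$. Then $\E\sup U_{\alpha}\leq\E\sup V_{\alpha}$.
\end{proposition}

\begin{proposition}[see \cite{BLM}]\label{P-CON}
The inequality $\E e^{\beta(Z-\E Z)}\leq e^{\beta^{2}v/2}$ holds for all
$\beta>0$ in each of two cases:
\begin{enumerate}
\item $Z$ is the a.s.\ finite supremum of a separable Gaussian family with
variances at most $v$;
\item $Z$ is a function of $N$ independent arguments, changing one argument
changes $Z$ by at most $2M$, and $v=NM^{2}$.
\end{enumerate}
\end{proposition}

For any countable family and $\beta>0$, Jensen's inequality gives
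\begin{equation}\label{e-JEN}
\E\sup_{\alpha}Z_{\alpha}\leq\frac{1}{\beta}\log\sum_{\alpha}\E e^{\beta Z_{\alpha}}.
\end{equation}
In particular, if $Z_{0},\ldots,Z_{N}$ are as in Proposition~\ref{P-CON}, then
\begin{equation}\label{e-MAX}
\E\max_{s}Z_{s}\leq\max_{s}\E Z_{s}+\sqrt{2v\log(N+1)}.
\end{equation}

For independent standard Brownian motions $B_{0},\ldots,B_{m-1}$, put
$$
L_{m}(T)=\sup_{0=t_{0}\leq\cdots\leq t_{m}=T}\;
\sum_{q=0}^{m-1}\bigl(B_{q}(t_{q+1})-B_{q}(t_{q})\bigr).
$$
By \cite{B01,GTW}, $L_{m}(T)$ has the law of the largest eigenvalue of an
$(m\times m)$ GUE matrix $A$ with $\E|a_{ij}|^{2}=T$. By \cite{HT},
$$
\E\,\mathrm{tr}\,e^{sA}=e^{s^{2}T/2}\sum_{j=0}^{m-1}\binom{m}{j+1}\frac{(s^{2}T)^{j}}{j!}.
$$
Since $\binom{m}{j+1}\leq(1+y)^{m}y^{-j-1}$, we have for $s\geq0$ and $y>0$
\begin{equation}\label{e-GUE}
\E e^{sL_{m}(T)}\leq y^{-1}(1+y)^{m}\exp\{s^{2}T(1/2+1/y)\}.
\end{equation}

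\section{Further Probabilistic Results}\label{S-FUR}

The first lemma imposes no condition on the covariance matrices.

\begin{lemma}\label{L-CMP}
Let $X_{1},\ldots,X_{N}$ be independent centred random vectors in
$\mathbb{R}^{d}$ with $|X_{k}|_{\infty}\leq1$. Let $S$ be their sum, and let $G$
be a centred Gaussian vector with the covariance matrix of $S$. Then for all
$a\in\mathbb{R}^{d}$ and $0<\eta\leq1/e$,
$$
\bigl|\,\E\|a+S\|-\E\|a+G\|\,\bigr|\leq C\bigl(\log d\,\log(1/\eta)+\eta N\bigr).
$$
\end{lemma}

\begin{proof}
The function $f(y)=\log\sum_{i}e^{y_{i}}$ satisfies
$\|y\|\leq f(y)\leq\|y\|+\log d$. Its partial derivatives
$\psi_{i}(y)=e^{y_{i}-f(y)}$ are log-concave. Write $G=Ag$ with a standard
Gaussian vector $g$, and for $0<t<1$ put
$$
F_{t}(y)=\E f(y+\sqrt{t}\,G),\qquad
p_{i}(y)=\frac{\partial F_{t}}{\partial y_{i}}=\E\psi_{i}(y+\sqrt{t}\,G),\qquad
h_{i}=\log p_{i}.
$$
By Proposition~\ref{P-PRE}, each $h_{i}$ is concave.

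Let $\partial_{u}$ denote the derivative along a vector $u$. We have
$|\partial_{u}\log\psi_{i}|\leq2|u|_{\infty}$ and
$\partial_{u}^{2}\log\psi_{i}=-\partial_{u}^{2}f\geq-|u|_{\infty}^{2}$. Let
$\E_{i}$ and $\D_{i}$ refer to the law of $g$ reweighted by the density
$\psi_{i}(y+\sqrt{t}\,Ag)/p_{i}(y)$. Then
$$
\partial_{u}h_{i}=\E_{i}[\partial_{u}\log\psi_{i}],\qquad
\partial_{u}^{2}h_{i}=\E_{i}[\partial_{u}^{2}\log\psi_{i}]+\D_{i}[\partial_{u}\log\psi_{i}],
$$
and therefore
\begin{equation}\label{e-DER}
|\partial_{u}h_{i}|\leq2|u|_{\infty},\qquad
0\leq-\partial_{u}^{2}h_{i}\leq|u|_{\infty}^{2}.
\end{equation}

Differentiating $\sum_{i}p_{i}=1$ twice gives two expressions for the Fisher
information,
$$
J(y;u)=\sum_{i}p_{i}(\partial_{u}h_{i})^{2}=\sum_{i}p_{i}|\partial_{u}^{2}h_{i}|.
$$
It follows that for every vector $w$,
$$
|\partial_{w}\partial_{u}^{2}F_{t}|
=\Bigl|\sum_{i}w_{i}p_{i}\bigl((\partial_{u}h_{i})^{2}+\partial_{u}^{2}h_{i}\bigr)\Bigr|
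\leq2|w|_{\infty}J(y;u).
$$
The Hessian of $h_{i}$ is semidefinite, so (\ref{e-DER}) gives
$|\partial_{w}\partial_{u}h_{i}|\leq|w|_{\infty}|\partial_{u}^{2}h_{i}|^{1/2}$.
By the Cauchy--Schwarz inequality and both expressions for $J$,
$$
|\partial_{w}J(y;u)|
\leq\sum_{i}p_{i}|\partial_{w}h_{i}|(\partial_{u}h_{i})^{2}
+2\sum_{i}p_{i}|\partial_{u}h_{i}|\,|\partial_{w}\partial_{u}h_{i}|
\leq4|w|_{\infty}J(y;u).
$$
Integrating the last two inequalities along a segment, we get for
$|w|_{\infty}\leq1$
\begin{equation}\label{e-STA}
J(y+w;u)\leq e^{4}J(y;u),\qquad
|\partial_{u}^{2}F_{t}(y+w)-\partial_{u}^{2}F_{t}(y)|\leq2e^{4}J(y;u).
\end{equation}

Next we bound $J$ by the argument of the Gaussian level-one inequality.
Integration by parts shows that $z_{i}=\sqrt{t}\,A^{T}\nabla h_{i}$ equals
$\E_{i}g$. As $\psi_{i}\leq1$,
$$
\exp(z_{i}^{T}z_{i})\leq\E_{i}\exp(z_{i}^{T}g)\leq p_{i}^{-1}\exp(z_{i}^{T}z_{i}/2),
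$$
so that $z_{i}^{T}z_{i}\leq2\log(1/p_{i})$. The matrix $AA^{T}$ is the sum of
the covariance matrices of the $X_{k}$. Hence, for every fixed $y$,
\begin{equation}\label{e-FIS}
\sum_{k}\E J(y;X_{k})=\frac{1}{t}\sum_{i}p_{i}z_{i}^{T}z_{i}
\leq\min\Bigl(\frac{2\log d}{t},\,4N\Bigr),
\end{equation}
where the bound $4N$ comes from (\ref{e-DER}).

Now put $s=\sqrt{1-t}$, $Y=a+sS$, $Y_{k}=Y-sX_{k}$ and $\varphi(t)=\E F_{t}(Y)$.
The function $\varphi$ extends continuously to $[0,1]$, with
$\varphi(0)=\E f(a+S)$ and $\varphi(1)=\E f(a+G)$. Let $X_{k}'$ be a copy of
$X_{k}$ independent of everything else. The heat equation for $F_{t}$ and the
identity $\E\,\partial_{X_{k}}F_{t}(Y_{k})=0$ give
\begin{align*}
2\varphi'(t)
&=\sum_{k}\E\bigl[\partial_{X_{k}'}^{2}F_{t}(Y)-s^{-1}\partial_{X_{k}}F_{t}(Y)\bigr]\\
&=\sum_{k}\E\Bigl[\partial_{X_{k}'}^{2}F_{t}(Y_{k}+sX_{k})
-\int_{0}^{1}\partial_{X_{k}}^{2}F_{t}(Y_{k}+vsX_{k})\,dv\Bigr].
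\end{align*}
If both second derivatives were evaluated at $Y_{k}$, their expectations would
cancel, because $(Y_{k},X_{k})$ and $(Y_{k},X_{k}')$ have the same law. Thus
(\ref{e-STA}) and (\ref{e-FIS}) yield
$$
|\varphi'(t)|\leq2e^{4}\sum_{k}\E J(Y_{k};X_{k}')
\leq2e^{8}\sum_{k}\E J(Y;X_{k}')
\leq2e^{8}\min\Bigl(\frac{2\log d}{t},\,4N\Bigr).
$$
Integration over $(0,\eta)$ and $(\eta,1)$ completes the proof.
\end{proof}

The second lemma will control large service times. Its proof applies Kingman's
squaring argument \cite{Ki62} to a finite dam.

\begin{lemma}\label{L-DAM}
Let $Y_{1},\ldots,Y_{N}$ be independent centred random variables with variances
at most $v$, and let $h>0$. There is a random variable $Z\geq0$ with
$\E Z\leq Nv/h$ such that, for all $j$ and all disjoint integer intervals
$I_{1},\ldots,I_{j}\subset[1,N]$,
$$
\sum_{q=1}^{j}\Bigl|\sum_{k\in I_{q}}Y_{k}\Bigr|\leq jh+Z.
$$
\end{lemma}

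\begin{proof}
Put $V_{0}=0$ and
\begin{equation}\label{e-DAM}
V_{k}=\min\bigl(h,(V_{k-1}+Y_{k})_{+}\bigr),\qquad Q_{k}=(V_{k-1}+Y_{k}-h)_{+}.
\end{equation}
Then $Y_{k}\leq V_{k}-V_{k-1}+Q_{k}$, so
$\sum_{k\in I}Y_{k}\leq h+\sum_{k\in I}Q_{k}$ for every interval $I$.Furthermore, $(V_{k-1}+Y_{k})^{2}\geq V_{k}^{2}+2hQ_{k}$. Taking expectations
and summing gives $\E\sum_{k}Q_{k}\leq Nv/(2h)$. Define $Q_{k}'$ in the same way
from $-Y_{k}$, and take $Z=\sum_{k}(Q_{k}+Q_{k}')$.
\end{proof}

\section{An Algebraic Model of Networks with Circuits}\label{S-MOD}

Take an oriented graph without loops on the single-server nodes $1,\ldots,n$.
Arc $(i,j)$ initially holds $r_{ij}\in\{0,1,\ldots\}$ customers, and
$r_{ij}=\infty$ means that there is no such arc. The $k$th service at node $i$
lasts $\tau_{ik}\geq0$ and ends at the epoch
\begin{equation}\label{e-DYN}
x_{i}(k)=\tau_{ik}\otimes\Bigl(x_{i}(k-1)\oplus
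\bigoplus_{j:\,r_{ji}<\infty}x_{j}(k-r_{ji})\Bigr),
\end{equation}
where $x_{i}(0)=0$ and $x_{i}(k)=-\infty$ for $k<0$. We assume that the network
is \emph{deadlock-free}: each circuit holds at least one customer.

The model of \cite{K00} is the case of an acyclic graph with $r_{ij}$ depending
only on $j$. A buffer of capacity $b$ on arc $(i,j)$, with blocking before
service, is represented by a reverse arc with $r_{ji}=b-r_{ij}$.

\subsection{Representation by Paths}

For a walk $i_{0},\ldots,i_{m}$ along the arcs, let $r$ be the sum of the
numbers $r_{i_{q}i_{q+1}}$. Given a horizon $N$, a \emph{path} $\pi$ is a walk
together with integers
$$
0\leq a_{0}\leq b_{0}\leq\cdots\leq a_{m}\leq b_{m}\leq N,\qquad
a_{q+1}=b_{q}+r_{i_{q}i_{q+1}}.
$$
We say that $\pi$ is at node $i_{q}$ during its visit $(a_{q},b_{q}]$, and is
idle during the rest of $(0,N]$. Its idle time is
$$
u(\pi)=N-\sum_{q}(b_{q}-a_{q})\geq r(\pi).
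$$
Put $\tau_{i0}=0$. Iterating (\ref{e-DYN}) and using $\tau_{ik}\geq0$, we obtain
\begin{equation}\label{e-PATH}
\|\bm{x}(N)\|=\max_{\pi}\tau[\pi],\qquad
\tau[\pi]=\sum_{q=0}^{m}\sum_{k=a_{q}}^{b_{q}}\tau_{i_{q}k}.
\end{equation}
Since the network is deadlock-free, the closed intervals $[a_{q},b_{q}]$ that
belong to one node are disjoint.

\subsection{Counting the Paths}

For $\beta>0$, let $\rho(\beta)$ be the spectral radius of the matrix
$R(\beta)=(e^{-\beta r_{ij}})$. If the graph has a circuit, this continuous
function decreases from a value at least $1$ to $0$, and we define $\theta$ as
the smallest solution of
$$
\rho(\theta)=1/3.
$$
Multiplying all $r_{ij}$ by $b$ divides $\theta$ by $b$.

A circuit with $l$ arcs and $r$ customers satisfies $e^{-\theta r}\leq3^{-l}$,
and so $l\leq\theta r$. Every walk splits into circuits and a walk without
repeated nodes. Therefore, for a walk with $m$ arcs,
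\begin{equation}\label{e-LEN}
m+1\leq\theta r+n.
\end{equation}

A \emph{skeleton} is a walk with $m$ arcs together with a nondecreasing sequence
of $m+2$ integers in $[0,N]$. A path is determined by the skeleton with the
sequence $a_{0},b_{0},b_{1},\ldots,b_{m}$. In the lemmas below, $O(1)$ and $o(N)$
refer to $N\to\infty$ and may depend on all the other data. These terms
disappear on division by $N$.

\begin{lemma}\label{L-CNT}
Suppose that the graph has a circuit. For $0<\epsilon\leq1/e$ and
$\ell=\log(1/\epsilon)$, the sum over all skeletons satisfies
$$
\log\sum_{S}e^{-3\ell\theta r(S)}\leq2\epsilon^{2}N+O(1).
$$
\end{lemma}

\begin{proof}
The number of sequences for a given walk is the coefficient of $x^{m+2}$ in
$(1-x)^{-N-1}$. Taking $x=\epsilon^{2}$ and using (\ref{e-LEN}), we bound it by
$\exp\{2\ell(\theta r+n+1)+2\epsilon^{2}(N+1)\}$. As $\ell\geq1$, it remains to
sum $e^{-\theta r}$ over all walks. This gives the sum of the entries of
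$\sum_{m}R(\theta)^{m}$, which is finite.
\end{proof}

\section{Stochastic Versions of the Model}\label{S-STO}

From now on, the vectors $(\tau_{1k},\ldots,\tau_{nk})$, $k\geq1$, are i.i.d.\
with finite variances and covariance matrix $\Sigma$. Put
$$
\mu_{i}=\E\tau_{i1},\qquad\mu=\max_{i}\mu_{i}>0,\qquad
\sigma^{2}=\max_{i}\E\tau_{i1}^{2},
$$
so that $\sigma\geq\mu$. The maximum in (\ref{e-PATH}) is subadditive over
consecutive groups of cycles. By Kingman's theorem \cite{Ki73}, the mean cycle
time $\gamma=\lim\|\bm{x}(N)\|/N$ exists a.s.\ and in mean.

\subsection{The Gaussian and Brownian Counterparts}

Let $W=(W_{1},\ldots,W_{n})$ be a centred Brownian motion with covariance matrix
$\Sigma$. For a path $\pi$ and a real number $c$, define
$$
\bar\tau(\pi)=\sum_{q}\mu_{i_{q}}(b_{q}-a_{q}),\qquad
W(\pi)=\sum_{q}\bigl(W_{i_{q}}(b_{q})-W_{i_{q}}(a_{q})\bigr),
$$
$$
G_{N}(c)=\E\max_{\pi}\{\bar\tau(\pi)+W(\pi)+c\,u(\pi)\}.
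$$
The function $G_{N}$ is convex, and $G_{N}(0)\geq\mu N$. Cutting paths at an
integer time shows that $G_{N}(0)$ is subadditive. Hence there exists the
\emph{Gaussian cycle time}
$$
\Gamma=\lim_{N\to\infty}G_{N}(0)/N,
$$
which depends only on $(r_{ij})$, $(\mu_{i})$ and $\Sigma$.

Let $H$ be a nonempty set of nodes. An \emph{$H$-schedule} $\omega$ on $[0,T]$
is a walk together with real times $0=t_{0}\leq\cdots\leq t_{m+1}=T$ such that
$t_{q}=t_{q+1}$ whenever $i_{q}\notin H$. It is at node $i_{q}$ during
$(t_{q},t_{q+1}]$, and $W(\omega)$ is the sum of the increments of $W_{i_{q}}$
over these intervals. Again by subadditivity, there exists
$$
\kappa(H)=\lim_{T\to\infty}\frac{1}{T}\,\E\sup_{\omega}\{W(\omega)-r(\omega)\}.
$$
By Brownian scaling, replacing $r(\omega)$ with $\lambda r(\omega)$,
$\lambda>0$, turns the limit into $\kappa(H)/\lambda$.

\subsection{Explicit Bounds on the Brownian Constant}

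For $i\neq j$, let $d_{ij}$ be the least value of $r$ over the walks from $i$ to
$j$, and put $d_{ii}=\infty$. Let $\rho_{H}(\beta)$ be the spectral radius of
$(e^{-\beta d_{ij}})_{i,j\in H}$. Define
$$
v^{+}=\frac{1}{2}\max_{i,j}\D[\tau_{i1}-\tau_{j1}],\qquad
v_{H}^{-}=\frac{1}{2}\min_{i,j\in H,\;i\neq j}\D[\tau_{i1}-\tau_{j1}],
$$
with $v_{H}^{-}=0$ if $H$ is a single node. The upper bound below is a Brownian
form of the first-moment method of \cite{BK}.

\begin{lemma}\label{L-KAP}
If the graph has a circuit, then
\begin{equation}\label{e-KAP}
v_{H}^{-}\,\sup_{\beta>0}\frac{\beta}{2}\,\frac{\rho_{H}(\beta)}{1+\rho_{H}(\beta)}
\leq\kappa(H)\leq
v^{+}\inf_{\beta:\,\rho(\beta)<1}\frac{\beta}{2}\,\frac{1+\rho(\beta)}{1-\rho(\beta)}.
\end{equation}
In particular, $\kappa(H)\leq v^{+}\theta\leq2\sigma^{2}\theta$. If $H$ contains
all nodes, then also $\kappa(H)\geq v_{H}^{-}\theta/8$.
\end{lemma}

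\begin{proof}
Take independent standard Brownian motions $B_{q,i}$, and put
$$
W'(\omega)=\sqrt{v^{+}}\sum_{q}\bigl(B_{q,i_{q}}(t_{q+1})-B_{q,i_{q}}(t_{q})\bigr).
$$
If two schedules are at different nodes for a total time $t$, then
$$
\D[W(\omega)-W(\omega')]\leq2v^{+}t\leq\D[W'(\omega)-W'(\omega')].
$$
By Proposition~\ref{P-SF} we may replace $W$ with $W'$ in an upper bound. Apply
(\ref{e-JEN}) over the walks and (\ref{e-GUE}) to each walk. With
$\bm{e}=(1,\ldots,1)^{T}$, the expected supremum is at most
$$
\beta v^{+}T\Bigl(\frac{1}{2}+\frac{1}{y}\Bigr)
+\frac{1}{\beta}\log\sum_{m\geq0}\frac{(1+y)^{m+1}}{y}\,\bm{e}^{T}R(\beta)^{m}\bm{e}.
$$
The series converges if $(1+y)\rho(\beta)<1$. Divide by $T$, and let first
$T\to\infty$ and then $y\uparrow1/\rho(\beta)-1$. This gives the upper bound.

For $i\in H$, let $z_{i}(t)$ be the supremum of $W(\omega)-r(\omega)$ over the
$H$-schedules on $[0,t]$ with last node $i$. Extending schedules gives
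$$
z_{j}(t)\geq z_{i}(t)-d_{ij},\qquad
z_{i}(t+h)\geq z_{i}(t)+W_{i}(t+h)-W_{i}(t).
$$
Let $w\geq0$ be a right eigenvector for the eigenvalue
$\rho_{H}=\rho_{H}(\beta)$. Put
$F(z)=\beta^{-1}\log\sum_{i\in H}w_{i}e^{\beta z_{i}}$ and
$p_{i}=\partial F/\partial z_{i}$. At $z=z(t)$, the first inequality gives
$\sum_{j\neq i}w_{j}e^{\beta z_{j}}\geq\rho_{H}w_{i}e^{\beta z_{i}}$, that is,
$1-p_{i}\geq\rho_{H}/(1+\rho_{H})$. Hence
$$
\frac{1}{2}\sum_{i,j}\Sigma_{ij}\frac{\partial^{2}F}{\partial z_{i}\partial z_{j}}
=\frac{\beta}{4}\sum_{i,j}p_{i}p_{j}\D[\tau_{i1}-\tau_{j1}]
\geq\frac{\beta v_{H}^{-}}{2}\,\frac{\rho_{H}}{1+\rho_{H}}.
$$
The function $F$ is nondecreasing and has bounded third derivatives. By the
second inequality and Taylor's formula, $\E F(z(t+h))-\E F(z(t))$ is at least
$h$ times the right side above, minus $O(h^{3/2})$ uniformly in $t$. Sum over a
partition of $[0,T]$, let $h\to0$, and use $F(z)\leq\|z\|+F(0)$. This gives the
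lower bound.

For the last assertions take $\beta=\theta$, and note that $\rho_{H}\geq\rho$
when $H$ contains all nodes.
\end{proof}

\section{Bounds on the Expected Cycle Completion Time}\label{S-CYC}

In this section the graph has a circuit. Put
$$
\epsilon=\sigma\theta/\mu,\qquad\ell=\log(1/\epsilon),
$$
and assume $\epsilon\leq1/e$, so that $\theta\leq1\leq\ell$. By
Lemma~\ref{L-KAP}, $\kappa(H)/\mu\leq2\sigma\epsilon$. Errors will be measured
relative to $\sigma\epsilon$. For a truncation level $M\geq\sigma$, define
\begin{equation}\label{e-DEL}
\delta=\frac{M}{\sigma}\,\epsilon\ell^{2}
+\frac{1}{\sigma}\Bigl(\sum_{i=1}^{n}\E(\tau_{i1}-M)_{+}^{2}\Bigr)^{1/2},
\qquad
\zeta=\frac{\sigma}{\mu}\sqrt{\theta\ell}.
\end{equation}
The sets of bottleneck and nearly bottleneck nodes are
$$
H_{0}=\{i:\mu_{i}=\mu\},\qquad H_{1}=\{i:\mu_{i}>(1-2\zeta)\mu\}.
$$

\begin{lemma}\label{L-GAU}
There is an absolute constant $C_{1}$ such that
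$$
G_{N}(-C_{1}\delta\mu)-C_{1}\delta\sigma\epsilon N-o(N)
\leq\E\|\bm{x}(N)\|\leq
G_{N}(C_{1}\delta\mu)+C_{1}\delta\sigma\epsilon N+o(N).
$$
\end{lemma}

\begin{proof}
For random path weights $U$, put
$\Phi_{U}(c)=\E\max_{\pi}\{U(\pi)+c\,u(\pi)\}$. Write $U\approx V$ if, for every
real $c$,
$$
\Phi_{U}(c)\leq\Phi_{V}(c+C\delta\mu)+C\delta\sigma\epsilon N+o(N),
$$
and the same holds with $U$ and $V$ exchanged. This relation is transitive, with
the constants adding. By (\ref{e-PATH}), it suffices to show that
$\tau[\cdot]\approx\bar\tau+W$.

Write $\tau_{ik}=\mu_{i}+X_{ik}+Y_{ik}$, where $X_{ik}$ and $Y_{ik}$ are obtained
by centring $\min(\tau_{ik},M)$ and $(\tau_{ik}-M)_{+}$. Then
$|X_{ik}|\leq M$ and $\sum_{i}\D[Y_{ik}]\leq\delta^{2}\sigma^{2}$. Let $(X',Y')$
be a centred Gaussian array with the covariances of $(X,Y)$. We may take
$X_{ik}'+Y_{ik}'=W_{i}(k)-W_{i}(k-1)$. Let $X(\pi)$ be the sum of $X_{i_{q}k}$
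over all $q$ and $a_{q}<k\leq b_{q}$, and define $X'(\pi)$ likewise.

The difference $\tau[\pi]-\bar\tau(\pi)-X(\pi)$ consists of the sums of
$Y_{i_{q}k}$ over the intervals $[a_{q},b_{q}]\cap[1,N]$, and of at most $m+1$
terms $\mu_{i}+X_{ik}$, each at most $2M$ in modulus. Apply Lemma~\ref{L-DAM} at
each node with $h=\delta\sigma/\epsilon$. Since $h\geq M$ and
$h\theta=\delta\mu$, inequality (\ref{e-LEN}) gives, for all paths at once,
$$
|\tau[\pi]-\bar\tau(\pi)-X(\pi)|\leq3h(m+1)+Z\leq3\delta\mu\,u(\pi)+3hn+Z,
$$
where $\E Z\leq N\delta^{2}\sigma^{2}/h=\delta\sigma\epsilon N$. Thus
$\tau[\cdot]\approx\bar\tau+X$. The same lemma applied to $Y'$ gives
$\bar\tau+X'\approx\bar\tau+W$.

It remains to compare $X$ with $X'$. For $s=0,\ldots,N$, let $\Pi_{s}$ be the set
of paths with $u(\pi)=s$. These paths have $r(\pi)\leq s$, so Lemma~\ref{L-CNT}
yields
$$
\log|\Pi_{s}|\leq3\ell\theta s+2\epsilon^{2}N+O(1).
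$$
Each sum $X(\pi)$ contains at most one term from each cycle. Hence the vector
$(X(\pi)/M)_{\pi\in\Pi_{s}}$ is a sum of $N$ independent centred vectors with
entries in $[-1,1]$. Lemma~\ref{L-CMP} with $\eta=\epsilon^{2}$ gives
\begin{align*}
\Bigl|\E\max_{\Pi_{s}}(\bar\tau+X)-\E\max_{\Pi_{s}}(\bar\tau+X')\Bigr|
&\leq CM(\ell^{2}\theta s+\ell\epsilon^{2}N)+O(1)\\
&\leq C\delta(\mu s+\sigma\epsilon N)+O(1),
\end{align*}
uniformly in $s$. Both maxima satisfy Proposition~\ref{P-CON} with $v=NM^{2}$.
By (\ref{e-MAX}), for $U=\bar\tau+X$ and for $U=\bar\tau+X'$ we have
$$
\Phi_{U}(c)=\max_{s}\Bigl\{\E\max_{\Pi_{s}}U+cs\Bigr\}+o(N).
$$
Therefore $\bar\tau+X\approx\bar\tau+X'$.
\end{proof}

The next lemma removes the idle periods and the restriction to integer times.

\begin{lemma}\label{L-BRO}
If $\zeta\leq1/20$ and $0\leq c\leq\mu/2$, then
\begin{align}
\limsup_{N\to\infty}\frac{G_{N}(c)}{N}
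&\leq\mu+\frac{\kappa(H_{1})}{(1-5\zeta)\mu-c}+2\sigma\epsilon\zeta,\label{e-UP}\\
\Gamma&\geq\mu+\frac{\kappa(H_{0})}{(1+9\zeta)\mu}-2\sigma\epsilon\zeta.\label{e-LO}
\end{align}
\end{lemma}

\begin{proof}
Put $\beta=\sqrt{\theta\ell}/\sigma$. Then
$\beta\sigma^{2}=\ell\theta/\beta=\mu\zeta$ and
$\epsilon^{2}/\beta\leq\sigma\epsilon\zeta$. If variables $Z_{S}$, indexed by
some of the skeletons, satisfy $\E e^{\beta Z_{S}}\leq1$, then (\ref{e-JEN}) and
Lemma~\ref{L-CNT} give
\begin{equation}\label{e-UNI}
\E\sup_{S}\{Z_{S}-3\mu\zeta\,r(S)\}\leq2\sigma\epsilon\zeta N+O(1).
\end{equation}
Note also that $\D[W(\pi)-W(\omega)]\leq4\sigma^{2}t$ if $\pi$ and $\omega$ are
at the same node outside a subset of $(0,N]$ of measure $t$.

To prove (\ref{e-UP}), consider a path $\pi$ with idle time $u$ that spends
time $u'$ at nodes outside $H_{1}$. Turn it into an $H_{1}$-schedule $\omega$
with the same walk by extending its visits to $H_{1}$ until they fill $(0,N]$.
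If there are no such visits, let $\omega$ stay at one node of $H_{1}$. In both
cases $r(\omega)\leq r(\pi)\leq u$, and $\pi$ agrees with $\omega$ outside a set
of measure $u+u'$. Thus (\ref{e-UNI}) applies to
$$
Z_{\pi}=W(\pi)-W(\omega)-2\mu\zeta(u+u').
$$
Since $\bar\tau(\pi)\leq\mu(N-u)-2\mu\zeta u'$, we obtain
$$
\bar\tau(\pi)+W(\pi)+cu\leq\mu N
+\{W(\omega)-((1-5\zeta)\mu-c)\,r(\omega)\}+\{Z_{\pi}-3\mu\zeta\,r(\pi)\}.
$$
Taking suprema and expectations proves (\ref{e-UP}).

Conversely, let $\omega$ be an $H_{0}$-schedule on $[0,N]$. Let $S$ be the
skeleton formed by its walk and the numbers $\lfloor t_{q}\rfloor$. Put
$$
a_{0}=0,\qquad b_{q}=\max(a_{q},\lfloor t_{q+1}\rfloor),\qquad
a_{q+1}=b_{q}+r_{i_{q}i_{q+1}},
$$
and discard the visits with $a_{q}>N$. The resulting path $\pi$ depends only on
$S$ and has $u(\pi)\leq r=r(\omega)$. Moreover,
$(a_{q},b_{q}]\subset(\lfloor t_{q}\rfloor,\lfloor t_{q+1}\rfloor]$. Hence $\pi$
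spends time only in $H_{0}$, so that $\bar\tau(\pi)\geq\mu(N-r)$, and $\pi$
agrees with $\omega$ outside a set of measure at most $r+m$.

Let $D_{S}$ be the supremum of $W(\omega)-W(\pi)$ over the $H_{0}$-schedules
with skeleton $S$. Rounding $t_{q}$ down changes $W(\omega)$ by the increment of
$W_{i_{q-1}}-W_{i_{q}}$ over $(\lfloor t_{q}\rfloor,t_{q}]$, whose expected
supremum is at most $2\sigma$. After all times are rounded, the difference is
centred and depends only on $S$. Therefore $\E D_{S}\leq2\sigma m$. By
Proposition~\ref{P-CON}, inequality (\ref{e-UNI}) applies to
$$
Z_{S}=D_{S}-2\sigma m-2\mu\zeta(r+m).
$$
From (\ref{e-LEN}), $\theta\leq1$ and $\sigma\theta\leq\mu\zeta$, we get
$D_{S}\leq Z_{S}+6\mu\zeta r+O(1)$. Consequently,
$$
\mu N+W(\omega)-(1+9\zeta)\mu r
\leq\bar\tau(\pi)+W(\pi)+\{Z_{S}-3\mu\zeta r\}+O(1).
$$
Taking suprema and expectations proves (\ref{e-LO}).
\end{proof}

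\section{Bounds on the Mean Cycle Time}\label{S-MAIN}

We can now state the main result. The acyclic case is known and is included for
completeness.

\begin{theorem}\label{T-MAIN}
There are absolute constants $\delta_{0},C>0$ with the following property.
Consider a deadlock-free network (\ref{e-DYN}) whose service time vectors are
i.i.d., with finite variances, arbitrary dependence between their entries, and
$\mu=\|\E[{\cal T}_{1}]\|>0$.

If the graph is acyclic, then $\gamma=\mu$. Otherwise, suppose that
$\epsilon=\sigma\theta/\mu\leq1/e$ and that $\delta\leq\delta_{0}$ in
(\ref{e-DEL}) for some $M\geq\sigma$. Then
\begin{equation}\label{e-M1}
\Gamma-C\sigma\epsilon\delta\leq\gamma\leq\Gamma+C\sigma\epsilon\delta,
\end{equation}
and
\begin{equation}\label{e-M2}
\mu+\frac{\kappa(H_{0})}{\mu}-C\sigma\epsilon(\delta+\zeta)
\leq\gamma\leq
\mu+\frac{\kappa(H_{1})}{\mu}+C\sigma\epsilon(\delta+\zeta).
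\end{equation}
\end{theorem}

\begin{proof}
A path that stays at a bottleneck shows that $\gamma\geq\mu$. In an acyclic
graph a path has at most $n$ visits, so Lemma~\ref{L-DAM} applied to
$\tau_{ik}-\mu_{i}$ gives
$$
\E\|\bm{x}(N)\|\leq\mu(N+n)+nh+Nn\sigma^{2}/h.
$$
With $h=\sqrt{N}$ we get $\gamma=\mu$.

Suppose now that there is a circuit, and take
$\delta_{0}=\min(1/1600,1/(2C_{1}))$. Splitting $\tau_{i1}$ at the level $M$ and
using the triangle inequality in $L^{2}$, we have
$\sigma\leq\sqrt{M\mu}+\delta\sigma$. Hence $\sigma^{2}\leq4M\mu$, and
$$
\zeta^{2}=\sigma\epsilon\ell/\mu\leq4M\epsilon\ell/\sigma\leq4\delta\leq1/400.
$$
Thus Lemma~\ref{L-BRO} applies. Together with
$\kappa(H_{1})/\mu\leq2\sigma\epsilon$ and $G_{N}(0)\geq\mu N$, it yields
$$
G_{N}(\mu/2)-G_{N}(0)\leq9\sigma\epsilon N+o(N).
$$
For $c=C_{1}\delta\mu\leq\mu/2$, the convexity of $G_{N}$ gives
\begin{align*}
G_{N}(0)-G_{N}(-c)\leq G_{N}(c)-G_{N}(0)
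&\leq\frac{2c}{\mu}\bigl(G_{N}(\mu/2)-G_{N}(0)\bigr)\\
&\leq18C_{1}\delta\sigma\epsilon N+o(N).
\end{align*}
Substitute this in Lemma~\ref{L-GAU}, divide by $N$, and let $N\to\infty$ to get
(\ref{e-M1}). Inequality (\ref{e-M2}) follows from (\ref{e-M1}), (\ref{e-UP})
with $c=0$, (\ref{e-LO}), and $\kappa(H)/\mu\leq2\sigma\epsilon$.
\end{proof}

\begin{corollary}\label{C-FIX}
Fix a deadlock-free network with a circuit and a law of the service time vector
as in Theorem~\ref{T-MAIN}. Let $\gamma_{b}$ be the mean cycle time after all
$r_{ij}$ are multiplied by an integer $b$. Then, as $b\to\infty$,
$$
\gamma_{b}=\mu+\frac{\kappa(H_{0})}{\mu b}+o(1/b).
$$
\end{corollary}

\begin{proof}
Both $\theta$ and $\kappa$ are divided by $b$. With $M=\sigma\sqrt{b}$, we have
$\delta\to0$ and $\zeta\to0$, and so $H_{1}=H_{0}$ for large $b$. Apply
(\ref{e-M2}).
\end{proof}

\begin{corollary}\label{C-UNI}
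For each $K\geq1$ there are $c_{K},C_{K}>0$ with the following property. In any
deadlock-free network with a circuit, i.i.d.\ service time vectors,
$\tau_{ik}\leq K\mu$ and $\theta\leq c_{K}$, we have
$$
|\gamma-\Gamma|\leq C_{K}\,\mu\,\theta^{2}\log^{2}(1/\theta),
$$
and (\ref{e-M2}) holds with the error
$C_{K}\,\mu\,\theta^{3/2}\log^{1/2}(1/\theta)$.
\end{corollary}

\begin{proof}
Take $M=K\mu$. Then $\mu\leq\sigma\leq M$, and the sum in (\ref{e-DEL})
vanishes.
\end{proof}

\section{Discussion and Examples}\label{S-DIS}

We first show that the exponent $2$ in Corollary~\ref{C-UNI} is optimal. Take
two nodes with $r_{12}=0$, $r_{21}=b\geq4$ and $\tau_{1k}=1$, so that
$\theta=(2\log3)/b$. Consider two laws for $\tau_{2k}$. The first gives
probability $1/2$ to each of $0$ and $2$. The second gives probabilities
$1/3,1/2,1/6$ to $0,1,3$. Both have mean $1$ and variance $1$.

Put $z_{k}=x_{2}(k)-k$, $z_{k}^{*}=\max_{0\leq j\leq k}z_{j}$,
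$Y_{k}=\tau_{2k}-1$ and $h=b-2$. Eliminating $x_{1}$ from (\ref{e-DYN}) and using
$z_{j+1}\geq z_{j}-1$, we find
$$
z_{k}=Y_{k}+\max(z_{k-1},\,z_{k-1}^{*}-h,\,1).
$$
Almost surely, the last entry is eventually irrelevant. From then on,
$V_{k}=(z_{k}-z_{k}^{*}+h)_{+}$ and $Q_{k}=z_{k}^{*}-z_{k-1}^{*}$ obey
(\ref{e-DAM}). Hence $\gamma-1=\E Q$ in the stationary regime. The underflow
$(V_{k-1}+Y_{k})_{-}$ takes the values $0,1$ and also has mean $\E Q$. Squaring
the recursion therefore gives
$$
1=(2h+1)\E Q+\E Q^{2}.
$$

For the first law $Q^{2}=Q$, and so $\gamma-1=1/(2b-2)$. For the second law, let
$\nu$ be the stationary distribution of $V_{k}$. Balance at state $h$ gives
$\nu_{h-1}\leq2\nu_{h}$. Thus $\E Q=(2\nu_{h}+\nu_{h-1})/6\leq2\nu_{h}/3$ and
$\E Q^{2}=\E Q+\nu_{h}/3\geq\frac{3}{2}\E Q$, so that
$\gamma-1\leq1/(2b-3/2)$. The two mean cycle times differ by at least
$1/(8b^{2})$, although the networks, means and covariances coincide.

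Next consider the effect of dependence. Suppose that all means are equal and
that $\D[\tau_{i1}-\tau_{j1}]=2v$ for all $i\neq j$. By Proposition~\ref{P-SF}
and a change of time, $\kappa(H_{0})$ is $v$ times its value for $\Sigma=I$. To
first order, the whole joint law thus enters the excess through the factor
$v/\mu$. Two families used in the numerical examples of \cite{K00} are of this
kind. The linear mixtures of exponential variables with weight $a$ have
$v=(5a-1)^{2}/16$, and the Erlang laws of order $r$ have $v=1/r$.

In the following two examples we keep these assumptions, and also fix $v>0$,
$\mu$ and an upper bound on the service times.

For a closed tandem with $n\geq2$ nodes and $b$ customers, $\theta=(n\log3)/b$.
Independent exponential servers of mean $1$ give $\gamma=1+(n-1)/b$ \cite{GN}.
Corollary~\ref{C-FIX} then identifies $\kappa(H_{0})$ as $v(n-1)/b$, whereas the
upper bound in (\ref{e-KAP}) equals $vn/b$. By Corollary~\ref{C-UNI},
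$$
\gamma-\mu\sim\frac{v(n-1)}{\mu b}\qquad\mbox{as }n/b\to0,
$$
whether or not $n$ stays bounded.

Now take an arbitrarily oriented tree with buffers of capacity $b$. Let
$\lambda$ be the largest eigenvalue of its undirected adjacency matrix. A
diagonal similarity shows that $\rho(\beta)=\lambda e^{-\beta b/2}$, and so
$\theta=2\log(3\lambda)/b$. For an open tandem of any length we have
$\lambda<2$, and (\ref{e-KAP}) with $\beta=4.4/b$ gives
$\kappa(H_{0})\leq3.46\,v/b$. As $\lambda\to\infty$, the choices
$\beta=2(\log\lambda\pm\sqrt{\log\lambda})/b$ make the two sides of
(\ref{e-KAP}) asymptotically equal. Therefore
$$
\gamma-\mu\sim\frac{v\log\lambda}{\mu b}
\qquad\mbox{as }\lambda\to\infty,\quad(\log\lambda)/b\to0.
$$
In particular, neither side of (\ref{e-KAP}) can be improved by a constant
factor.

The results have several limitations. The constants in Theorem~\ref{T-MAIN} are
large, and the theorem says nothing about small buffers. We have no closed form
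for $\Gamma$ or $\kappa$ in general. With a single bottleneck,
$\kappa(H_{0})=0$, and Corollary~\ref{C-FIX} shows only that the excess is
$o(1/b)$. Finally, we do not claim that the logarithmic factors or the exponent
$3/2$ in Corollary~\ref{C-UNI} are optimal.

\begin{thebibliography}{99}

\bibitem{BMT} F.~Baccelli, W.~A.~Massey, D.~Towsley, Acyclic fork-join queuing
networks, \emph{J. ACM} 36 (1989).

\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J.~Olsder, J.-P.~Quadrat,
\emph{Synchronization and Linearity}, Wiley, 1992.

\bibitem{K00} N.~K.~Krivulin, Algebraic modelling and performance evaluation of
acyclic fork-join queueing networks, in \emph{Advances in Stochastic Simulation
Methods}, Birkh\"auser, 2000, 63--81. arXiv:1212.4648.

\bibitem{KN} N.~K.~Krivulin, V.~B.~Nevzorov, On evaluation of the mean service
cycle time in tandem queueing systems, 2001. arXiv:1212.5309.

\bibitem{K02} N.~K.~Krivulin, Evaluation of the mean cycle time in fork-join
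queueing networks, \emph{Vestnik St. Petersburg Univ. Math.} 35, no.~3 (2002).

\bibitem{K09} N.~K.~Krivulin, Evaluation of Lyapunov exponent in generalized
linear dynamical models of queueing networks, \emph{Proc. MATHMOD 09}, 2009.
arXiv:1212.6069.

\bibitem{CCCS} J.~Campos, G.~Chiola, J.~M.~Colom, M.~Silva, Properties and
performance bounds for timed marked graphs, \emph{IEEE Trans. Circuits Syst. I}
39 (1992).

\bibitem{BK} F.~Baccelli, P.~Konstantopoulos, Estimates of cycle times in
stochastic Petri nets, INRIA Research Report 1572, 1992.

\bibitem{R94} S.~Rajsbaum, Upper and lower bounds for stochastic marked graphs,
\emph{Inform. Process. Lett.} 49 (1994).

\bibitem{M02} J.~B.~Martin, Large tandem queueing networks with blocking,
\emph{Queueing Syst.} 41 (2002).

\bibitem{ZTX} Y.~Zeng, J.~Tan, C.~H.~Xia, Fork and join queueing networks with
heavy tails: scaling dimension and throughput limit, \emph{J. ACM} 68 (2021).

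\bibitem{N93} V.~Nguyen, Processing networks with parallel and sequential tasks:
heavy traffic analysis and Brownian limits, \emph{Ann. Appl. Probab.} 3 (1993).

\bibitem{DD} J.~G.~Dai, W.~Dai, A heavy traffic limit theorem for a class of open
queueing networks with finite buffers, \emph{Queueing Syst.} 32 (1999).

\bibitem{GW} P.~W.~Glynn, W.~Whitt, Departures from many queues in series,
\emph{Ann. Appl. Probab.} 1 (1991).

\bibitem{M04} J.~B.~Martin, Limiting shape for directed percolation models,
\emph{Ann. Probab.} 32 (2004).

\bibitem{T02} M.~Talagrand, Gaussian averages, Bernoulli averages, and Gibbs'
measures, \emph{Random Structures Algorithms} 21 (2002).

\bibitem{C05} S.~Chatterjee, A simple invariance theorem, 2005.
arXiv:math/0508213.

\bibitem{CCK13} V.~Chernozhukov, D.~Chetverikov, K.~Kato, Gaussian approximations
and multiplier bootstrap for maxima of sums of high-dimensional random vectors,
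\emph{Ann. Statist.} 41 (2013).

\bibitem{FK} X.~Fang, Y.~Koike, High-dimensional central limit theorems by
Stein's method, \emph{Ann. Appl. Probab.} 31 (2021).

\bibitem{CCK23} V.~Chernozhukov, D.~Chetverikov, Y.~Koike, Nearly optimal central
limit theorem and bootstrap approximations in high dimensions, \emph{Ann. Appl.
Probab.} 33 (2023).

\bibitem{P73} A.~Pr\'ekopa, On logarithmic concave measures and functions,
\emph{Acta Sci. Math. (Szeged)} 34 (1973).

\bibitem{AT} R.~J.~Adler, J.~E.~Taylor, \emph{Random Fields and Geometry},
Springer, 2007.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{B01} Yu.~Baryshnikov, GUEs and queues, \emph{Probab. Theory Related
Fields} 119 (2001).

\bibitem{GTW} J.~Gravner, C.~A.~Tracy, H.~Widom, Limit theorems for height
fluctuations in a class of discrete space and time growth models, \emph{J. Stat.
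Phys.} 102 (2001).

\bibitem{HT} U.~Haagerup, S.~Thorbj{\o}rnsen, Random matrices with complex
Gaussian entries, \emph{Expo. Math.} 21 (2003).

\bibitem{Ki62} J.~F.~C.~Kingman, Some inequalities for the queue GI/G/1,
\emph{Biometrika} 49 (1962).

\bibitem{Ki73} J.~F.~C.~Kingman, Subadditive ergodic theory, \emph{Ann. Probab.}
1 (1973).

\bibitem{GN} W.~J.~Gordon, G.~F.~Newell, Closed queuing systems with exponential
servers, \emph{Oper. Res.} 15 (1967).

\end{thebibliography}

\end{document}
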